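# The Price of Conservative Standard Errors Under Finite-Range Network Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies standard errors for the doubly robust estimator of a direct effect on a single network. We assume bounded degrees, known propensity scores, and interference of finite range $m$. Leung and Loupos propose a variance estimator that uses a positive semidefinite (PSD) kernel and a fitted outcome regression, and they state that it is consistent. We give a counterexample. More generally, a consistent PSD quadratic estimator exists if and only if deleting $o(n)$ links splits the network into clusters of size $o(n)$. For any positive bound on the error of the fitted regression, we then find the smallest factor by which a conservative variance estimator, quadratic or not, must overstate the variance of i.i.d. normal data. The factor is one if the network can be split in this way and otherwise grows exponentially with $m$. On random $d$-regular networks, $d\ge3$, with unrestricted regression error, the best valid confidence interval is asymptotically $\cosh(\tfrac m2\log(d-1))$ times as long as the oracle interval on such data.

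## 1 Introduction

A variance estimator is called conservative if it does not understate the variance in large samples. In classical settings, safeguards of this kind cost nothing when they are not needed. The estimator of Neyman (1923) tolerates arbitrary effect heterogeneity and is exact when effects are constant. The estimator of Newey and West (1987) is a PSD quadratic form, hence never negative, and it is also consistent. One might hope for the same when dependence runs through a network.

Leung and Loupos (2022, henceforth LL) propose a variance estimator with two ingredients. They center the scores at an outcome regression fitted by a graph neural network, which removes effect heterogeneity. They also take the larger of two kernel estimators, one of which is PSD. The PSD kernel is normalized so as to dispense with a restriction on the network imposed by Kojevnikov (2021). Their Theorem 2 states that the result is consistent.[^1]

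We ask how far either ingredient can be taken. Is there a PSD kernel that works on all sparse networks? How much is lost if the fitted regression is inaccurate, the situation that double robustness is meant to protect against? A single quantity answers both questions.

### 1.1 Contributions

Our theorems concern the direct effect under bounded degrees, known propensity scores, a non-random fitted regression, and interference of finite range $m$. We call a network sequence *clusterable* if deleting $o(n)$ links leaves components of size $o(n)$.

First, on every sequence that is not clusterable, LL's estimator is inconsistent in a one-hop model satisfying all assumptions of their theorem (Theorem 1). The error is upward, so coverage survives, but it can be arbitrarily large.

Our main result (Theorem 2) is a matching lower and upper bound. Define the *price* of a conservative estimator as the factor by which it overstates the variance when the scores are in fact i.i.d. standard normal. Suppose the fitted conditional effects have root mean squared error at most $\delta>0$. The least price among all estimators is then the limiting value $\kappa(m,\delta)$ of a convex program determined by the network. Among PSD quadratic estimators the least price is $\kappa(m,\infty)$, even if the fit is perfect. Insisting on a PSD kernel therefore costs exactly as much as knowing nothing about the outcome regression.

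We then evaluate the price. It equals one on clusterable sequences and grows exponentially with $m$ on all others (Theorem 3). On random $d$-regular networks with $d\geq3$,
$$\kappa(m,\infty)=\cosh^2\big(\tfrac m2\log(d-1)\big),$$
and its square root is the optimal inflation of confidence intervals under unrestricted regression error (Theorem 4). For $d=5$ and $m=1,2,3$, intervals must be longer by the factors $1.25$, $2.125$, and $4.0625$.

### 1.2 Related Literature

Kojevnikov, Marmer and Song (2021) prove consistency of network HAC estimators, whose kernels need not be PSD. Kojevnikov (2021) obtains PSD estimators under a condition on neighborhood overlap. The closest antecedent of Theorem 3 is Leung (2023), who shows that cluster-robust inference requires clusters of low conductance. We show that when good clusters do not exist, no other PSD kernel can replace them.

Leung (2022) derives the bias of the network HAC estimator under heterogeneous means, and Gao and Ding (2025) make it conservative by removing the kernel's negative eigenvalues. Harshaw, Middleton and Sävje (2021) choose among quadratic variance bounds by convex optimization. Klosin and Roth (2026), Park and Wager (2026), and Yap (2026) further develop conservative variance estimation under dependence. To our knowledge, this literature contains neither a sharp lower bound over all estimators nor an evaluation of the optimum in terms of network expansion.

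We borrow several ideas. Theorem 1 uses the inequality that prevents expanders from embedding well in Euclidean space (Linial, London and Rabinovich, 1995). Extracting an expander by repeated sparse cuts is a standard device (see Krivelevich, 2018). The optimal kernel in Theorem 4 is built from the polynomial extrapolation design of Hoel and Levine (1964).

Section 2 sets up the problem, and §3 gives the counterexample. We characterize the price in §4 and compute it for regular networks in §5. Section 6 concludes, and the appendix contains all proofs.

Write $\mathcal N(i,s)$ for the set of units within path distance $s$ of $i$ in the undirected network $A$, and $n(i,s)$ for its size. Let $L=\operatorname{diag}(A\mathbf 1)-A$ be the Laplacian and $|x|$ the Euclidean norm. For a symmetric matrix $K$, let $\|K\|$ and $\|K\|_F$ be the operator and Frobenius norms, and let $K_+$ be $K$ with its negative eigenvalues set to zero. The Chebyshev polynomial $T_m$ satisfies $T_m(\cos y)=\cos my$ and $T_m(\cosh y)=\cosh my$.

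## 2 Setup

We use LL's model of outcomes and binary treatments,
$$Y_i=g_n(i,D,X,A,\varepsilon),\qquad D_i=h_n(i,X,A,\nu),\qquad i=1,\dots,n.$$
All statements are conditional on the covariates $X$ and the network $A$. The unit-level unobservables $\varepsilon_1,\dots,\varepsilon_n,\nu_1,\dots,\nu_n$ are mutually independent.

**Assumption 1** (Sparsity). All degrees are at most a constant $\Delta$.

### 2.1 Estimand and Estimator

Let $\mu_t(i)=\mathbf E[Y_i\mid D_i=t]$. The estimand is $\tau=n^{-1}\sum_i(\mu_1(i)-\mu_0(i))$.

The econometrician knows the propensity scores $p_i=\mathbf P(D_i=1)$, which are bounded away from zero and one. She also holds bounded, non-random approximations $\tilde\mu_t(i)$, for instance from a neural network trained on independent data. The centered scores and the doubly robust estimator are
$$W_i=\frac{D_i(Y_i-\tilde\mu_1(i))}{p_i}-\frac{(1-D_i)(Y_i-\tilde\mu_0(i))}{1-p_i},\qquad \hat\tau=\frac1n\sum_i\big(W_i+\tilde\mu_1(i)-\tilde\mu_0(i)\big).$$

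The mean $\theta_i=\mathbf E W_i$ is the *first-stage error*, the difference between $i$'s true and fitted conditional effects. Put $Z=W-\theta$ and $\Sigma=\operatorname{Cov}(Z)$. Then $\hat\tau-\tau=n^{-1}\sum_iZ_i$ for every $\theta$, and
$$\sigma_n^2=\operatorname{Var}(\sqrt n\,\hat\tau)=\mathbf 1'\Sigma\mathbf 1/n.$$

**Assumption 2** (Finite Range). (a) $(Y_i,D_i)$ is a function of the unobservables of the units in $\mathcal N(i,m)$. (b) $\sup_{n,i}\mathbf EZ_i^4<\infty$. (c) $|\theta|^2\le n\delta^2$.

For $m\ge1$ and $\delta\in[0,\infty]$, let $\mathcal P(m,\delta)$ be the set of model sequences satisfying Assumption 2. Finite range is a special case of the decaying interference that LL allow.

**Example 1** (Additive Shocks). Take any $\theta\in\mathbb R^n$ and independent mean-zero vectors $e_1,\dots,e_n$, with $e_k$ supported on $\mathcal N(k,m)$. Draw $D_i\sim\text{Bernoulli}(p_i)$ independently of each other and of these shocks, and set[^2]
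$$Y_i=\tilde\mu_{D_i}(i)+(D_i+p_i-1)\Big(\theta_i+\sum_ke_{ki}\Big).$$
Then $W=\theta+\sum_ke_k$ is independent of $D$, and observing $(Y,D)$ is equivalent to observing $(W,D)$.

Let $\mathcal B(m)\subset\mathcal P(m,0)$ consist of the sequences in Example 1 with $\theta=0$, uniformly bounded shocks, and $\sigma_n^2\ge1$. These satisfy the model assumptions of LL's Theorem 2 (Lemma SA.1).

**Example 2** (Social Comparison). Let $p_i=1/2$, $\tilde\mu=0$, and $\gamma>0$. Let the $\varepsilon_i$ be independent uniform signs, and set
$$Y_i=(D_i-\tfrac12)\Big(\varepsilon_i+\gamma\sum_jA_{ij}(\varepsilon_i-\varepsilon_j)\Big).$$
A unit's gain from treatment depends on how it compares with its neighbors. Here $W=(I+\gamma L)\varepsilon$. Since $L\mathbf 1=0$, we have $\sigma_n^2=1$, and the sequence belongs to $\mathcal B(1)$.

### 2.2 Previous Approaches

A *quadratic estimator* has the form $\hat\sigma_K^2=W'KW/n$ for a non-random symmetric kernel $K=K_n$. We call it a *PSD estimator* if $K\succeq0$. Examples are cluster-robust estimators and the variance of any wild bootstrap whose multipliers are independent of the data.

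For a bandwidth $b_n$, LL use
$$K^U_{ij}=\mathbf 1\{j\in\mathcal N(i,b_n)\},\qquad K^{PD}_{ij}=\frac{|\mathcal N(i,b_n/2)\cap\mathcal N(j,b_n/2)|}{\sqrt{n(i,b_n/2)\,n(j,b_n/2)}},$$
and report $\hat\sigma^2_{LL}=\max\{\hat\sigma^2_{K^U},\hat\sigma^2_{K^{PD}}\}$. The second kernel is PSD with unit diagonal, being a Gram matrix of unit vectors. Gao and Ding (2025) use $(K^U)_+$.

### 2.3 Criterion

An *estimator* is any non-negative measurable function of the data and the known objects. Let $\mathbf P_c$ denote Example 1 with $W_i$ i.i.d. $N(c,1)$. Under $\mathbf P_0$ there is no interference, the first stage is perfect, and $\sigma_n^2=1$.

**Definition 1.** An estimator is *conservative* over a set of model sequences if, along each of them, $\mathbf P(\hat\sigma^2\ge\sigma_n^2-\epsilon)\to1$ for all $\epsilon>0$. Its *price* is $\limsup_n\mathbf E_0\hat\sigma^2$.

The price of a PSD estimator is $\limsup_n\operatorname{tr}K/n$.

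**Definition 2.** The network sequence is *clusterable* if the units can be partitioned so that the largest cell has size $o(n)$ and only $o(n)$ links join different cells.

Lattices and unions of many small components are clusterable. Expanders are not.

## 3 Positive Semidefinite Kernels

**Theorem 1.** *Suppose Assumption 1 holds and the networks are not clusterable. There are a constant $c>0$ and a subsequence, depending only on the networks, with the following property. For any PSD kernels with unit diagonal and $\|K\|_F=o(n)$, in Example 2,*
$$\sigma_n^2=1\quad\text{and}\quad\mathbf P(\hat\sigma_K^2\ge1+c\gamma)\to1\ \text{ along the subsequence.}$$
*In particular, let $b_n\to\infty$ with $\max_in(i,b_n)=O(n^{1/4})$. Then LL's Assumptions 1–7 hold with the true nuisance functions, but $\hat\sigma^2_{LL}$ is inconsistent.*

*Proof.* See §SA.2. ∎

**Remark 1.** LL's proof argues that $K^{PD}_{ij}\to1$ for connected units as $b_n\to\infty$. This is true for a fixed network, but the network grows with the bandwidth. In the $d$-regular tree, the weight on adjacent units tends to $2/d$.

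**Remark 2.** With a perfect first stage, the estimator is easily repaired. If $b_n\ge2m$ and $\sum_in(i,b_n)=o(n^2)$, the uniform kernel is unbiased over $\mathcal P(m,0)$, and it is consistent by Lemma SA.2. One may therefore use $K^{PD}$ only when $\hat\sigma^2_{K^U}\le0$. The next section shows that the loss from first-stage error cannot be repaired.

## 4 Asymptotic Theory

Let $\mathcal C_m$ be the cone of matrices $\sum_k\Sigma^{(k)}$, where $\Sigma^{(k)}$ is PSD and supported on $\mathcal N(k,m)\times\mathcal N(k,m)$. These are exactly the covariance matrices that range $m$ permits, by Example 1 and Lemma SA.2. Define
$$\kappa_n(m,\delta,t)=\max\Big\{\frac{\mathbf 1'\Sigma\mathbf 1}{n}:\ \Sigma\in\mathcal C_m,\ \operatorname{tr}(\Sigma-I)_+\le t,\ \operatorname{tr}(I-\Sigma)_+\le n\delta^2\Big\},\tag{1}$$
$$\kappa(m,\delta)=\lim_{t\to\infty}\limsup_{n\to\infty}\kappa_n(m,\delta,t).$$

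The program seeks the largest variance that can pass for independence. First-stage error fills in the directions where $\Sigma$ falls short of $I$. An excess of bounded trace is too small to rule out.

The feasible set is compact and contains $I$, so $\kappa_n\geq1$. The last constraint is redundant for $\delta\ge1$, so $\kappa(m,\delta)=\kappa(m,\infty)$ in that case.

**Theorem 2.** *Under Assumption 1, for any $m\ge1$ and $\delta\in(0,\infty]$, $\kappa(m,\delta)$ is finite and the following hold.*

*(a) Every estimator that is conservative over $\mathcal P(m,\delta)$ has price at least $\kappa(m,\delta)$.*

*(b) Some estimator that is conservative over $\mathcal P(m,\delta)$ has price $\kappa(m,\delta)$. For $\delta<1$ it has the form $\max\{0,\hat\sigma_K^2+\lambda_n\delta^2\}$. For $\delta\ge1$ it is a PSD estimator with $\|K\|=o(n)$, and it is conservative over $\mathcal P(m,\infty)$.*

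*(c) Every PSD estimator that is conservative over $\mathcal B(m)$ has price at least $\kappa(m,\infty)$.*

*Proof.* See §SA.2. ∎

The kernel in (b) solves the dual of (1). Lemma SA.3 also gives
$$\kappa(m,\delta)\le1+\delta^2\sup_{n,i}n(i,2m),$$
so exactness is recovered as the first stage becomes accurate. The next result identifies the networks on which that accuracy matters.

**Theorem 3.** *Suppose Assumption 1 holds.*

*(a) If the networks are clusterable, then $\kappa(m,\delta)=1$ for all $m\geq1$ and $\delta>0$, and the cluster-robust estimator is consistent over $\mathcal P(m,0)$ for every $m$.*

*(b) Otherwise there are $a,b>0$ such that, for all $m\ge1$ and $\delta>0$,*
$$\kappa(m,\delta)\ge1+a\min\{\delta^2,1\}\sinh^2(bm),$$
*and no PSD estimator is consistent over $\mathcal B(1)$.*

*Proof.* See §SA.2. ∎

In case (b), a PSD estimator that is conservative whenever LL's assumptions hold has infinite price, because it must be conservative over every $\mathcal B(m)$. So does any estimator that is conservative at every finite range for one fixed $\delta>0$.

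**Remark 3.** The exponential lower bound on the price uses only an induced expander with bounded degrees on a positive fraction of the units. An Erdős–Rényi network with constant mean degree above one contains such a subgraph with probability tending to one (Krivelevich, 2018). The bound thus also applies to the Erdős–Rényi networks in LL's simulations.

## 5 Regular Networks

Fix $d\ge3$, and put $\rho=2\sqrt{d-1}$ and $\beta=\log(d-1)$.

**Assumption 3** (Regular Expanders). The networks are $d$-regular. All eigenvalues of $A$ on $\mathbf 1^\perp$ are at most $\rho+o(1)$ in absolute value. For each fixed $s$, all but $o(n)$ of the neighborhoods $\mathcal N(i,s)$ induce trees.

Uniformly random $d$-regular networks satisfy these conditions in probability. The eigenvalue bound is the theorem of Friedman (2008). The last condition holds because the expected number of cycles of each fixed length is bounded.

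To see where the price comes from, suppose $\Sigma=f(A)$ for a polynomial $f$. Then $\sigma_n^2=f(d)$, but all other eigendirections of the data are informative about $f$ only on roughly $[-\rho,\rho]$. Estimating the variance is therefore an extrapolation problem, and exact extrapolation needs weights of both signs. A PSD kernel has no negative weights. First-stage error can add an unknown positive amount in any direction, which makes negative weights unsafe.

Fix $\alpha\in(0,1)$. Call a sequence of confidence intervals *valid* if $\liminf_n\mathbf P(\tau\in CI)\ge1-\alpha$ along every sequence in $\mathcal P(m,\infty)$ with $\liminf_n\sigma_n^2>0$. Let $z=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function. The oracle interval under $\mathbf P_c$ has length $2z/\sqrt n$.

**Theorem 4.** *Under Assumption 3, the following hold for every $m\ge1$.*

*(a) $\kappa(m,\infty)=\cosh^2(m\beta/2)$.*

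*(b) The minimum over valid confidence intervals of $\limsup_n\sqrt n\,\sup_c\mathbf E_c[\operatorname{length}(CI)]$ is $2z\cosh(m\beta/2)$.*

*Proof.* See §SA.2. ∎

**Remark 4** (Eigenvalue Truncation). For $b_n=2m$,
$$\operatorname{tr}(K^U)_+\le\tfrac12\big(n+\sqrt n\|K^U\|_F\big)\quad\text{and}\quad n(i,2m)\le\tfrac d{d-2}e^{2m\beta}.$$
Comparing with (a), the price of the Gao–Ding kernel is within a factor $2\sqrt{d/(d-2)}$ of the optimum for every $m$.

**Remark 5** (Design-Based Inference). The lower bound in (b) also holds for experiments with fixed potential outcomes. Take $p_i=1/2$ and $\tilde\mu=0$. The proof uses $W=\theta+q(A)\xi$ with $\xi\sim N(0,I)$ and a normal prior on $\theta$. Writing $\xi_k=u_k(2D_k-1)$, with $u\sim N(0,I)$ independent of $D$, leaves the law of $(\theta,W,D)$ unchanged.

Given $(\theta,u)$, potential outcomes are fixed and depend only on treatments within distance $m$, and $\tau$ is still the average of the $\theta_i$. These outcomes are bounded by $\log n$ with prior probability tending to one. The bound therefore applies to any interval with asymptotic coverage over such outcomes. In this representation $\mathbf P_c$ is $Y_i=(D_i-\frac12)c+u_i/2$, the constant-effects model in which Neyman's estimator is exact.

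## 6 Conclusion

Under bounded degrees and finite-range interference, the two ingredients of LL's variance estimator play opposite roles on networks that cannot be clustered. A PSD estimator cannot be consistent. Accurate centering is indispensable, since without it no estimator is both conservative and exact for independent data. This gives a reason to fit the outcome regression well even when propensity scores are known.

Three limitations remain. Our upper bounds assume finite range. The lower bounds over all procedures use normal shocks and first-stage errors that are not uniformly bounded, whereas those for PSD estimators use bounded outcomes. Finally, we have a closed form for $\kappa(m,\delta)$ on regular expanders only when $\delta\geq1$.

# Supplementary Appendix

Below, $C$ denotes a constant that does not depend on $n$ or $K$. We write $B_k=\mathcal N(k,m)$ and $V(s)=\sup_{n,i}n(i,s)\le(\Delta+1)^s$. Assumption 1 is maintained throughout.

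## SA.1 Supporting Lemmas

**Lemma SA.1.** *Sequences in $\mathcal B(m)$ satisfy LL's Assumptions 1–6 and 7(a), with nuisance estimators equal to the true functions. Their Assumption 7(b)–(c) holds if $b_n\to\infty$ and $\max_in(i,b_n)=O(n^{1/4})$.*

*Proof.* Independence, overlap, boundedness, and $\sigma_n^2\ge1$ hold by construction. Since $\theta=0$, we have $\tilde\mu=\mu$, so their Assumption 5 is trivial. Bounded potential outcomes give 6(b).

Treatments involve no interference, and deleting units outside $\mathcal N(i,m)$ does not change $Y_i$. Hence their Assumption 2 holds, and their dependence coefficient $\psi_n(s)$ is bounded and vanishes for $s\ge4m$. For $s<4m$, their density measure satisfies $c_n(s,v;k)\le C\max_in(i,v)^k$. Taking $v=\log\log n$ gives 6(d), and taking $v=b_n$ gives 7(b). Part 7(c) is immediate. ∎

**Lemma SA.2.** *Along any sequence in $\mathcal P(m,\infty)$, we have $\Sigma\in\mathcal C_m$, $\|\Sigma\|\le C$, and $\operatorname{Var}(Z'KZ)\le C\|K\|_F^2$ for all symmetric $K$.*

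*Proof.* Reveal the unobservables one unit at a time, and let $f_k$ be the $k$th martingale difference of the vector $Z$. By independence, $f_k$ is supported on $B_k$, so $\Sigma=\sum_k\mathbf Ef_kf_k'\in\mathcal C_m$. Each row of $\Sigma$ has at most $V(2m)$ nonzero entries, all bounded, so $\|\Sigma\|\le C$.

Partition the units into at most $V(2m)$ classes within which all distances exceed $2m$. The $Z_j$ in a class are independent, so a sum over one class satisfies $\mathbf E(\sum a_jZ_j)^4\le C(\sum a_j^2)^2$. By Minkowski's inequality,
$$\big(\mathbf E(KZ)_i^4\big)^{1/2}\le C\sum_jK_{ij}^2.$$

Let $Z^{k}$ be $Z$ with unit $k$'s unobservables redrawn. Then
$$Z'KZ-(Z^{k})'KZ^{k}=\sum_{i\in B_k}(Z_i-Z_i^{k})\big((KZ)_i+(KZ^{k})_i\big).$$
By Cauchy–Schwarz, the second moment of this is at most $C\sum_{i\in B_k}\sum_jK_{ij}^2$. Sum over $k$ and apply the Efron–Stein inequality. ∎

Say that $K$ *dominates at $k$* if $f'Kf\ge(\mathbf 1'f)^2$ for every $f$ supported on $B_k$. Say that $K$ *dominates* if this holds at every $k$. Equivalently, $\operatorname{tr}K\Sigma\ge\mathbf 1'\Sigma\mathbf 1$ for all $\Sigma\in\mathcal C_m$.

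**Lemma SA.3.** *(a) $\kappa(m,\delta)\le\min\{V(2m),\,1+\delta^2V(2m)\}$.*

*(b) If $K\succeq0$, $\|K\|=o(n)$, and $K$ dominates at all but $o(n)$ units, then $\kappa(m,\infty)\le\limsup_n\operatorname{tr}K/n$.*

*Proof.* Suppose $K$ dominates and $-\lambda I\preceq K\preceq MI$ with $\lambda,M\geq0$. For $\Sigma$ feasible in (1),
$$\mathbf 1'\Sigma\mathbf 1\le\operatorname{tr}K+\operatorname{tr}K(\Sigma-I)_+-\operatorname{tr}K(I-\Sigma)_+\le\operatorname{tr}K+Mt+\lambda n\delta^2,\tag{2}$$
where the last term is absent if $\lambda=0$.

With bandwidth $2m$, both $(K^U)_+$ and $K^U$ dominate and have norm at most $V(2m)$. Since $\operatorname{tr}K^U=n$, this gives (a).

For (b), add $\mathbf 1_{B_k}\mathbf 1_{B_k}'$ to $K$ for each exceptional $k$. The resulting kernel is PSD and dominates. Its trace has increased by $o(n)$ and its norm by at most $V(m)^2$. Now apply (2). ∎

**Lemma SA.4.** *If the networks are not clusterable, there are $a>0$ and $l\in(0,2\Delta)$ such that the following holds for infinitely many $n$. Some induced subgraph $H$ has $|H|>an$, and the eigenvalues of its Laplacian $L_H$ on $\mathbf 1_H^\perp\subset\mathbb R^H$ lie in $[l,2\Delta]$.*

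*Proof.* There is $a\in(0,1)$ such that, for infinitely many $n$, every partition into cells of size at most $an$ cuts more than $an$ links. Otherwise a diagonal argument would give clusterability. Fix such an $n$, and set $h=a/(1+\log_2(1/a))$.

Start with a single cell. Suppose a cell $S$ with $|S|>an$ has a nonempty subset $S'$ with $|S'|\le|S|/2$ and fewer than $h|S'|$ links to $S\setminus S'$. Split off $S'$, charge $h$ to each of its units, and repeat.

Each charge at least halves the charged unit's cell, so a unit is charged at most $1+\log_2(1/a)$ times. At most $an$ links are therefore cut. By the choice of $a$, a cell $H$ with $|H|>an$ remains at termination, and its edge expansion is at least $h$.

Cheeger's inequality (Mohar, 1989) bounds the second smallest eigenvalue of $L_H$ below by $l=h^2/(2\Delta)$. All its eigenvalues are at most $2\Delta$. ∎

**Lemma SA.5.** *For all $t,\epsilon>0$ there is $c>0$ with the following property. Let $Z=U-\tilde U$, where $U,\tilde U$ are i.i.d. mean-zero vectors, and suppose $\Sigma=\operatorname{Cov}(Z)$ satisfies $\operatorname{tr}(\Sigma-I)_+\le t$. Then for every $K\succeq0$,*
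$$\mathbf P\big(Z'KZ\le(1+\epsilon)\operatorname{tr}K\big)\ge c.$$

*Proof.* Assume $K\ne0$ and fix $\eta\in(0,1/2)$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalues above $1+\eta$. Its rank is at most $t/\eta$, and $\mathbf E|\Pi U|^2\le t+t/\eta$.

By Markov's inequality and a covering of a ball, there are at most $N=N(t,\eta)$ disjoint cells of diameter at most $\eta$ that together contain $\Pi U$ with probability at least $1-\eta$. Discard the cells of probability below $\eta/N$. The rest have total probability at least $1-2\eta$.

Let $S=K^{1/2}(I-\Pi)$, so that $2\operatorname{tr}\operatorname{Cov}(SU)\le(1+\eta)\operatorname{tr}K$. By the law of total variance, some remaining cell $F$ satisfies
$$2\operatorname{tr}\operatorname{Cov}(SU\mid\Pi U\in F)\le\frac{1+\eta}{1-2\eta}\operatorname{tr}K.$$

The event $E=\{\Pi U\in F,\ \Pi\tilde U\in F\}$ has probability at least $(\eta/N)^2$. Given $E$, the vectors $U$ and $\tilde U$ are i.i.d., so the left side above equals $\mathbf E[|SZ|^2\mid E]$. By Markov's inequality, with conditional probability at least $\eta/(1+\eta)$,
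$$|SZ|^2\le\frac{(1+\eta)^2}{1-2\eta}\operatorname{tr}K.$$
On $E$ we also have $|K^{1/2}\Pi Z|\le\eta\sqrt{\operatorname{tr}K}$. Apply the triangle inequality and take $\eta$ small. ∎

## SA.2 Proofs of Main Results

**Proof of Theorem 1.** Take $H$ from Lemma SA.4, and pad matrices on $H$ with zeros. Then
$$L\succeq L_H\succeq l\big(I_H-\mathbf 1_H\mathbf 1_H'/|H|\big).$$
Since $K$ is PSD with unit diagonal, $\operatorname{tr}KL\ge l(|H|-\|K\|)\ge l(an-o(n))$. Hence, along the subsequence,
$$\mathbf E\hat\sigma_K^2=\operatorname{tr}K(I+\gamma L)^2/n\ge1+2\gamma la-o(1).$$
The variance of $\hat\sigma^2_K$ vanishes by Lemma SA.2, so we may take $c=la$.

Finally, $\|K^{PD}\|_F^2\le\sum_in(i,b_n)=O(n^{5/4})$ and $\hat\sigma^2_{LL}\ge\hat\sigma^2_{K^{PD}}$. Lemma SA.1 verifies LL's assumptions. ∎

**Proof of Theorem 2.** Finiteness follows from Lemma SA.3(a).

**Step 1: part (a).** Fix $t,\epsilon>0$ and $\eta\in(0,1)$. Let $\Sigma^*$ solve (1), and put
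$$\Sigma=(1-\eta)\Sigma^*+\eta I,\qquad\Gamma=(I-\Sigma)_+,\qquad R=(\Sigma-I)_+.$$
Since $\Sigma\in\mathcal C_m$, Example 1 with normal shocks realizes $W\sim N(\theta,\Sigma)$ for any $\theta$. Assumption 2(b) holds because $\Sigma\preceq(1+t)I$. These models share a variance $\sigma_n^2\ge(1-\eta)\kappa_n(m,\delta,t)$.

Let $E_n=\{\hat\sigma^2<\sigma_n^2-\epsilon\}$. Conservativeness along every sequence implies that the probability of $E_n$ vanishes uniformly over $|\theta|^2\le n\delta^2$.

Now draw $\theta\sim N(0,\Gamma)$. We have $\operatorname{tr}\Gamma\le(1-\eta)n\min\{\delta^2,1\}$ and $\operatorname{Var}(|\theta|^2)\le2n$, so $|\theta|^2\le n\delta^2$ with probability tending to one. The mixture law $Q_n$ therefore satisfies $Q_n(E_n)\to0$.

Under $Q_n$, $W$ is independent of $D$ and has law $N(0,\Sigma+\Gamma)=N(0,I+R)$. Since $R\succeq0$,
$$\frac{d\mathbf P_0}{dQ_n}\le\det(I+R)^{1/2}\le e^{t/2}.$$
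Thus $\mathbf P_0(E_n)\to0$. As $\hat\sigma^2\ge0$, the price is at least $(1-\eta)\limsup_n\kappa_n(m,\delta,t)-\epsilon$. Let $\epsilon,\eta\to0$ and $t\to\infty$.

**Step 2: construction of the kernel.** Choose $t=t_n\to\infty$ slowly enough that $\kappa_n=\kappa_n(m,\delta,t_n)$ satisfies $\limsup_n\kappa_n\le\kappa(m,\delta)$. If $\delta\ge1$, drop the redundant constraint from (1), set $\lambda=0$, and omit all terms containing $\lambda$ below.

The trace constraints are convex and hold strictly at $\Sigma=I$. Lagrange duality therefore gives $M,\lambda\ge0$ such that, for all $\Sigma\in\mathcal C_m$,
$$\mathbf 1'\Sigma\mathbf 1-M\operatorname{tr}(\Sigma-I)_+-\lambda\operatorname{tr}(I-\Sigma)_++Mt_n+\lambda n\delta^2\le n\kappa_n.$$
Moreover,
$$M\operatorname{tr}(\Sigma-I)_++\lambda\operatorname{tr}(I-\Sigma)_+=\max_{-\lambda I\preceq K\preceq MI}\operatorname{tr}K(\Sigma-I).$$
This set of kernels is compact and convex, and the expression is affine in each argument. By the minimax theorem, a single such $K$ satisfies
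$$\mathbf 1'\Sigma\mathbf 1-\operatorname{tr}K\Sigma+\operatorname{tr}K+Mt_n+\lambda n\delta^2\le n\kappa_n\quad\text{for all }\Sigma\in\mathcal C_m.$$
Because $\mathcal C_m$ is a cone, $K$ dominates. Taking $\Sigma=0$ gives
$$\operatorname{tr}K+Mt_n+\lambda n\delta^2\le n\kappa_n.\tag{3}$$

Domination implies $\operatorname{tr}K\ge n$, so (3) yields $M=o(n)$ and $\lambda=O(1)$. The matrix $G=K+\lambda I$ is thus PSD with $\operatorname{tr}G=O(n)$ and $\|G\|=o(n)$. Hence $\|G\|_F^2\le\|G\|\operatorname{tr}G=o(n^2)$, and $\|K\|_F=o(n)$.

**Step 3: part (b).** Decompose
$$W'KW+\lambda n\delta^2=Z'KZ+(\theta'G\theta+2\theta'GZ)+\lambda(n\delta^2-|\theta|^2)-2\lambda\theta'Z.$$
We bound the four terms using Lemma SA.2.

- The first is $\operatorname{tr}K\Sigma+o_p(n)$, which is at least $n\sigma_n^2+o_p(n)$ by domination.
- The second is zero if $G\theta=0$. Otherwise it is at least $-(\theta'GZ)^2/(\theta'G\theta)$, and this ratio has mean at most $\|\Sigma\|\|G\|=o(n)$.
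- The third is non-negative.
- The fourth is $O_p(\sqrt n)$.

This proves conservativeness. When $\lambda=0$, the argument places no restriction on $\theta$.

Under $\mathbf P_0$, the variable $\hat\sigma_K^2+\lambda\delta^2$ has mean in $[1,\kappa_n]$ by (3), and its variance vanishes. Its positive part therefore has price at most $\kappa(m,\delta)$, with equality by (a).

**Step 4: part (c).** Fix $t,\epsilon>0$, and let $\Sigma=\sum_k\Sigma^{(k)}$ solve (1) with $\delta=\infty$. In Example 1, take $\theta=0$ and
$$e_k=(\Sigma^{(k)})^{1/2}(r_k-\tilde r_k)/\sqrt2,$$
where all entries of all the vectors $r_k,\tilde r_k$ are independent uniform signs. Since $\Sigma^{(k)}\preceq(1+t)I$ and $|B_k|\le V(m)$, the shocks are uniformly bounded. The sequence lies in $\mathcal B(m)$ and has $\sigma_n^2=\kappa_n(m,\infty,t)$.

By Lemma SA.5, $\hat\sigma^2_K\le(1+\epsilon)\operatorname{tr}K/n$ with probability bounded away from zero. Conservativeness then forces
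$$(1+\epsilon)\operatorname{tr}K/n\ge\kappa_n(m,\infty,t)-\epsilon$$
for all large $n$. Let $n\to\infty$, then $\epsilon\to0$ and $t\to\infty$. ∎

**Proof of Theorem 3.** (a) Let $K_{ij}$ indicate that $i$ and $j$ share a cell. Then $K\succeq0$, $\operatorname{tr}K=n$, $\|K\|=o(n)$, and $\|K\|_F=o(n)$.

Only $o(n)$ units lie within distance $2m$ of an endpoint of a cut link. Hence $K$ dominates at all but $o(n)$ units, and Lemma SA.3(b) gives $1\le\kappa(m,\delta)\le\kappa(m,\infty)\le1$. For the same reason, $\operatorname{tr}K\Sigma-\mathbf 1'\Sigma\mathbf 1=o(n)$ along any sequence in $\mathcal P(m,0)$. Consistency follows from Lemma SA.2.

(b) Take $H,a,l$ from Lemma SA.4, and define $q$ and $b>0$ by
$$q(x)=T_m\Big(\frac{2\Delta+l-2x}{2\Delta-l}\Big),\qquad\cosh b=\frac{2\Delta+l}{2\Delta-l}.$$
Then $|q|\le1$ on $[l,2\Delta]$ and $q(0)=\cosh(bm)$.

Let $\Sigma$ be block diagonal, equal to $q(L_H)^2$ on $H$ and to the identity elsewhere. Column $k$ of $q(L_H)$ is supported on $B_k$, so $\Sigma\in\mathcal C_m$. Its only eigenvalue above one belongs to $\mathbf 1_H$. Therefore
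$$\operatorname{tr}(\Sigma-I)_+=\sinh^2(bm),\qquad\mathbf 1'\Sigma\mathbf 1/n\ge1+a\sinh^2(bm).$$
For $w=\min\{\delta^2,1\}$, the matrix $w\Sigma+(1-w)I$ is feasible in (1) once $t\ge\sinh^2(bm)$. This proves the inequality.

Suppose a PSD estimator were consistent over $\mathcal B(1)$. It would be conservative, so $\limsup_n\operatorname{tr}K/n\ge\kappa(1,\infty)>1$ by Theorem 2(c). But $\mathcal B(1)$ contains the model in which the $W_i$ are independent uniform signs. There $\sigma_n^2=1$, $\mathbf EW'KW=\operatorname{tr}K$, and $\mathbf E(W'KW)^2\le3(\operatorname{tr}K)^2$. The Paley–Zygmund inequality gives
$$\mathbf P\big(W'KW\ge(1-\eta)\operatorname{tr}K\big)\ge\eta^2/3,$$
which contradicts consistency for small $\eta$. ∎

**Proof of Theorem 4.** Since $d/\rho=\cosh(\beta/2)$, we have $s:=T_m(d/\rho)=\cosh(m\beta/2)$.

**Step 1: lower bound in (a).** For large $n$, choose $\rho_n<d$ with $\rho_n\to\rho$ that bounds the absolute eigenvalues of $A$ on $\mathbf 1^\perp$. Let
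$$\Sigma_n=T_m(A/\rho_n)^2\in\mathcal C_m,\qquad s_n=T_m(d/\rho_n)\to s.$$
Then $\Sigma_n\mathbf 1=s_n^2\mathbf 1$ and $\Sigma_n\preceq I$ on $\mathbf 1^\perp$. Thus $\operatorname{tr}(\Sigma_n-I)_+=s_n^2-1$ is bounded, and $\kappa(m,\infty)\ge s^2$.

**Step 2: extrapolation weights.** Let $x_j=\rho\cos(j\pi/m)$ for $j=0,\dots,m$, with Lagrange basis polynomials $\ell_j$, and put $w_j=|\ell_j(d)|>0$. The sign of $\ell_j(d)$ is $(-1)^j=T_m(x_j/\rho)$. Interpolating $T_m(\cdot/\rho)$ therefore gives $\sum_jw_j=s$. By Cauchy–Schwarz, every polynomial $q$ of degree at most $m$ satisfies
$$q(d)^2=\Big(\sum_j\ell_j(d)q(x_j)\Big)^2\le s\sum_jw_jq(x_j)^2=\int q^2\,d\chi,$$
where the measure $\chi$ puts mass $sw_j$ on $x_j$ and has total mass $s^2$.

Let $\mathsf A$ be the adjacency operator of the infinite $d$-regular tree, and $\mathbf 1_o$ the indicator of a root. The spectral measure $\omega$, defined by $\langle\mathbf 1_o,f(\mathsf A)\mathbf 1_o\rangle=\int f\,d\omega$, has support exactly $[-\rho,\rho]$ (Kesten, 1959). So $\chi$ is a weak limit of measures $\varphi\,d\omega$ with $\varphi\ge0$ continuous. Approximating $\sqrt\varphi$ uniformly, we may take each $\varphi$ to be the square of a polynomial.

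The form $\int q^2d\chi$ is positive definite on the finite-dimensional space of polynomials of degree at most $m$. A close approximation, multiplied by a constant slightly above one, therefore exceeds it on that space. For any $\epsilon>0$, we thus obtain a polynomial $\psi\ge0$ on $\mathbb R$ with
$$\int\psi\,d\omega\le s^2+\epsilon,\qquad\int q^2\psi\,d\omega\ge q(d)^2\quad\text{whenever }\deg q\le m.\tag{4}$$

**Step 3: upper bound in (a).** Let $f$ be supported within distance $m$ of the root of the tree. Write $f=f_0+f_1$, where $f_0$ averages $f$ over each sphere around the root. Then $f_0=q(\mathsf A)\mathbf 1_o$ for some $q$ of degree at most $m$, and the entries of both $f$ and $f_0$ sum to $q(d)$.

Radial functions form an invariant subspace of the self-adjoint operator $\mathsf A$, and $f_1$ is orthogonal to it. By (4),
$$\langle f,\psi(\mathsf A)f\rangle\ge\langle f_0,\psi(\mathsf A)f_0\rangle=\int q^2\psi\,d\omega\ge\Big(\sum_if_i\Big)^2.$$

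On the finite network, let $K=\psi(A)$, which is PSD with bounded norm. If $\mathcal N(k,m+\deg\psi)$ induces a tree, the entries of $K$ on $B_k\times B_k$ agree with those of $\psi(\mathsf A)$. Hence $K$ dominates at all but $o(n)$ units, and $\operatorname{tr}K/n\to\int\psi\,d\omega$. Lemma SA.3(b) gives $\kappa(m,\infty)\le s^2+\epsilon$.

**Step 4: lower bound in (b).** Use Example 1 with $W\sim N(\theta,\Sigma_n)$. A valid interval has coverage at least $1-\alpha-o(1)$ uniformly over $\theta\in\mathbb R^n$.

Let $J=I-\mathbf 1\mathbf 1'/n$. Draw $\theta=\bar\theta\mathbf 1+\zeta$, where $\bar\theta\sim N(0,1)$ and $\zeta\sim N(0,J-J\Sigma_nJ)$ are independent. The latter covariance is PSD by Step 1. Since $\mathbf 1'\zeta=0$, the estimand equals $\bar\theta$ plus a known constant. Marginally,
$$W\sim N\big(0,\ J+(n+s_n^2)\mathbf 1\mathbf 1'/n\big).$$
This is also the law of $W$ under $\mathbf P_c$ when $c\sim N(0,1+(s_n^2-1)/n)$. The expected length $\bar\ell$ under our prior is therefore at most $\sup_c\mathbf E_c[\operatorname{length}(CI)]$.

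The sample mean $\bar W$ equals $\bar\theta$ plus independent $N(0,s_n^2/n)$ noise, and $(JW,D)$ is independent of both. So the posterior of $\tau$ is normal with variance $v_n^2=(1+n/s_n^2)^{-1}$. An interval of length $\ell$ has posterior probability at most $2\Phi(\ell/(2v_n))-1$, which is concave in $\ell\ge0$. By Jensen's inequality,
$$1-\alpha-o(1)\le2\Phi\big(\bar\ell/(2v_n)\big)-1.$$
Since $\sqrt n\,v_n\to s$, we obtain $\liminf_n\sqrt n\,\bar\ell\ge2zs$.

**Step 5: upper bound in (b).** Take $K$ from Theorem 2(b) with $\delta=\infty$. Use the interval $\hat\tau\pm z\hat\sigma/\sqrt n$, where $\hat\sigma=|K^{1/2}JW|/\sqrt n$.

With $\bar Z=n^{-1}\sum_iZ_i$, we have $JW=(J\theta+Z)-\bar Z\mathbf 1$ and
$$|K^{1/2}\bar Z\mathbf 1|/\sqrt n\le|\bar Z|\,\|K\|^{1/2}=o_p(1).$$
Step 3 of the proof of Theorem 2, applied with $J\theta$ in place of $\theta$, gives $\hat\sigma\ge\sigma_n-o_p(1)$.

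A sum of $n$ centered variables is asymptotically normal if they have uniformly bounded fourth moments and a dependency graph of bounded degree, and the sum has variance of order $n$ (Ross, 2011, Theorem 3.5). This applies to $\sum_iZ_i$, so the interval is valid.

Finally, $\mathbf E_c\hat\sigma^2=\operatorname{tr}(JKJ)/n\le\operatorname{tr}K/n\le s^2+o(1)$ for all $c$. Jensen's inequality gives the required bound on expected length. ∎

## References

Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the American Mathematical Society* 195.

Gao, M. and P. Ding (2025). Causal inference in network experiments: regression-based analysis and design-based properties. *Journal of Econometrics*.

Harshaw, C., J. Middleton and F. Sävje (2021). Optimized variance estimation under interference and complex experimental designs. arXiv:2112.01709.

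Hoel, P. and A. Levine (1964). Optimal spacing and weighting in polynomial prediction. *Annals of Mathematical Statistics* 35.

Kesten, H. (1959). Symmetric random walks on groups. *Transactions of the American Mathematical Society* 92.

Klosin, S. and J. Roth (2026). Simple standard errors for complicated (quasi-)experimental designs. arXiv:2610.12674.

Kojevnikov, D. (2021). The bootstrap for network dependent processes. arXiv:2101.12312.

Kojevnikov, D., V. Marmer and K. Song (2021). Limit theorems for network dependent random variables. *Journal of Econometrics* 222.

Krivelevich, M. (2018). Finding and using expanders in locally sparse graphs. *SIAM Journal on Discrete Mathematics* 32.

Leung, M. (2022). Causal inference under approximate neighborhood interference. *Econometrica* 90.

Leung, M. (2023). Network cluster-robust inference. *Econometrica* 91.

Leung, M. and P. Loupos (2022). Graph neural networks for causal inference under network confounding. arXiv:2211.07823, revised version.

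Linial, N., E. London and Y. Rabinovich (1995). The geometry of graphs and some of its algorithmic applications. *Combinatorica* 15.

Mohar, B. (1989). Isoperimetric numbers of graphs. *Journal of Combinatorial Theory, Series B* 47.

Newey, W. and K. West (1987). A simple, positive semi-definite, heteroskedasticity and autocorrelation consistent covariance matrix. *Econometrica* 55.

Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in *Statistical Science* 5 (1990).

Park, B. and S. Wager (2026). Neyman jackknife: design-based variance estimation for causal inference under interference. arXiv:2604.24017.

Ross, N. (2011). Fundamentals of Stein's method. *Probability Surveys* 8.

Yap, L. (2026). Variance estimation with dependence and heterogeneous means. arXiv:2603.11497.

[^1]: We refer throughout to the revision of LL that contains the two-kernel estimator. The March 2024 version uses only the uniform kernel, to which our counterexample does not apply.

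[^2]: To match LL's notation, let $\varepsilon_k$ record unit $k$'s label and constants, together with the entries of $e_k$ and the labels of their recipients. This vector has bounded dimension under Assumption 1. The function $g_n$ adds the entries addressed to $i$ by units within distance $m$.
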